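# THE PRICE OF STABLE MODEL SELECTION IN MULTIPLE QUANTILE REGRESSION WITH HIGH DIMENSIONAL COVARIATES

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine how stable variable selection can be across $K+1$ quantile levels when no beta-min condition is imposed. At each level, a procedure must have no larger false positive probability than the Wald test with threshold $t$, and may lose at most $\epsilon$ in power. We take independent $\pm1$ covariates, a known error density up to a small heteroscedastic perturbation, and sparsity, $K$, $\log p$, $t$ and $1/\epsilon$ subpolynomial in $n$. We give a lower bound, valid for all such procedures, on the expected number of times that a borderline covariate enters or leaves the model. The bound has the minimax order over location models if $t$ is bounded, if all levels are equally informative, or if the errors are normal. In the first two cases this order is $\min(\sqrt K,1/\epsilon)$ when $t\epsilon$ is bounded below, and $1/\{\epsilon\log\log(1/(t\epsilon))\}$ when $t\epsilon\to0$ and $K\ge\epsilon^{-2}$. We also give a location model in which the Dantzig-type estimator of Park, He and Zhou (2017), with unit weights and oracle radii plus a constant slack, makes at least order $\sqrt K$ changes in expectation for every fusion parameter that their theory allows.

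*Key words and phrases:* Fused lasso, high dimensional data, lower bound, model selection, quantile regression, stability.

## 1. Introduction

Quantile regression allows the set of relevant covariates to depend on the quantile level. When a sparse model is fitted at many levels, however, a covariate may enter and leave the selected set repeatedly even though its effect is constant. We ask how much of this instability can be removed.

Selection at a single level is well understood when the signals are strong enough (Belloni and Chernozhukov (2011); Tan, Wang and Zhou (2022)). For several levels, Jiang, Wang and Bondell (2013) shrink differences of neighboring coefficients. Zheng, Peng and He (2015) and Jacobson, Ham and Sherwood (2026) target the covariates that matter at some level in a range, and so do not decide at which levels they matter. Park, He and Zhou (2017) keep the level-specific target. They measure instability by the set differences of the models selected at adjacent levels, and propose a Dantzig-type fused estimator to reduce it.

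Their guarantee for this measure comes from exact support recovery under beta-min conditions. Any method that recovers every support has the same guarantee. Methods differ on covariates near the detection boundary, which beta-min conditions exclude. To our knowledge, the best attainable stability for such covariates has not been determined.

Limits on other kinds of stability are known. Chakraborty, Luo and Barber (2026) treat the algorithmic stability of estimators, and the preprint arXiv:2612.31638 bounds the reproducibility of feature selection under error and power requirements. These concern variation of the output with the sample, whereas we compare different hypotheses on one sample. Zhitlukhin (2020) charges for changes of decision in a sequential test of a single Brownian drift.

In this paper, we find the trade-off between level-wise power and stability in the model of Section 2. Theorem 1 is a lower bound for all procedures. Theorem 2 gives an upper bound, which matches it in the three cases listed in the abstract. Hysteresis thresholding (Canny (1986)) then has the optimal order when $t\epsilon$ is bounded below, as it is when $t\asymp\sqrt{\log p}$ and $\epsilon$ is fixed. When $t\epsilon\to0$, a multiscale rule improves the rate on fine grids by an iterated logarithm.

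The multiscale rule uses nearly unbiased estimators of a normal mean with small absolute error at zero. Trade-offs between bias and mean absolute deviation are studied by Derumigny and Schmidt-Hieber (2023). Our construction draws on polynomial approximation with an exponential weight, whose logarithmic rate goes back to Freud, Giroux and Rahman (1978). We use the Meixner–Pollaczek generating function, as do Bizeul and Klartag (2025).

Section 2 gives the model and the criteria, and Section 3 the lower bound. Section 4 describes the two procedures, and Section 5 gives their guarantees. Section 6 examines the Dantzig-type estimator, and Section 7 concludes. All proofs are in the Supplementary Materials.

## 2. Model and Method

We observe $n$ independent copies of $(x,y)$, where $x=(1,x_1,\dots,x_p)^T$ and the $x_j$ are independent and uniform on $\{-1,1\}$. The levels are
$$\tau_k=\frac14+\frac{k}{2K}\quad(k=0,\dots,K),\qquad K=2^J\ge2 .$$
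Fix a density $f_0$ with distribution function $F_0$. Write $\psi(\tau)=f_0(F_0^{-1}(\tau))$ and $\sigma(\tau)=\sqrt{\tau(1-\tau)}$, with values $\psi_k$ and $\sigma_k$ at $\tau_k$. For $s\ge2$, let $\mathcal P$ be the class of distributions with the following properties.

1. For each $k$, $\mathbb P(y\le x^T\beta(\tau_k)\mid x)=\tau_k$, where $\beta(\tau_k)$ has at most $s-1$ non-zero slopes.
2. The conditional density $f(\cdot\mid x)$ is continuously differentiable, and $f$ and $|f'|$ are at most $1+\|f_0\|_\infty+\|f_0'\|_\infty$.
3. For all $x$ and $k$, $|f(x^T\beta(\tau_k)\mid x)-\psi_k|\le n^{-1/4}$.

Coefficients may have any size, and supports may change with $k$. The class contains the sparse *location models* $y=x^T\gamma+e$, with $e\sim f_0$ independent of $x$. The standardized signal of covariate $j$ is
$$\mu_j(\tau)=\sqrt n\,\psi(\tau)\beta_j(\tau)/\sigma(\tau).$$
In a location model it is defined for all $\tau\in[1/4,3/4]$, with $\beta_j(\tau)=\gamma_j$.

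Let $\xi$ be standard normal. The Wald test with threshold $t$ has limiting power $\Pi(u)=\mathbb P(|u+\xi|>t)$ at signal $u$, and size $\alpha=\Pi(0)$. A procedure returns sets $\hat T^{(0)},\dots,\hat T^{(K)}\subset\{1,\dots,p\}$, and may be randomized. We call it **$(t,\epsilon)$-efficient** if, for every distribution in $\mathcal P$ and all $j$ and $k$,
$$\mathbb P(j\in\hat T^{(k)})\le\alpha\ \text{ if }\beta_j(\tau_k)=0,\qquad \mathbb P(j\in\hat T^{(k)})\ge\Pi(\mu_j(\tau_k))-\epsilon. \tag{2.1}$$
Its instability for covariate $j$ is
$$N_j=\sum_{k=1}^K\mathbb P\big(j\in\hat T^{(k)}\triangle\hat T^{(k-1)}\big). \tag{2.2}$$
Thus (2.1) controls the measures $\mathrm{FP}_k$ and $\mathrm{FN}_k$ of Park, He and Zhou (2017), and $\sum_jN_j$ is the expected sum of their $\mathrm{SD}_k$.

### 2.1. Notations

The constants $c,C>0$ depend at most on $f_0$ and may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$. The standard normal density is $\varphi$. With $\rho_\tau(u)=u(\tau-1\{u\le0\})$, put
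$$Q_k(b)=\frac1n\sum_i\rho_{\tau_k}(y_i-x_i^Tb),\qquad S_{jk}(b)=\frac1{\sqrt n}\sum_ix_{ij}\big(\tau_k-1\{y_i\le x_i^Tb\}\big).$$

Table 1. Quantities in the theorems.

| Symbol | Definition |
|---|---|
| $\Lambda$ | $\log\log\{e^e+1/(t\epsilon)\}$ |
| $K_*$ | $\min\{K,\,1/(\epsilon^2\Lambda)\}$ |
| $R$ | $\big[K_*\min\{1,\ \Lambda^{-1}\log(e/(K_*\epsilon^2\Lambda))\}\big]^{1/2}$ |
| $\Omega_j$ | $\int_{1/4}^{3/4}\{1+(\lvert\mu_j(\tau)\rvert-t)^2\}^{-1}d\tau$ |

## 3. Theoretical Properties

**Condition 1.** [On the error density] The density $f_0$ has a bounded continuous derivative. It is positive and twice continuously differentiable on $[F_0^{-1}(1/8),F_0^{-1}(7/8)]$. The interval $[1/4,3/4]$ splits into finitely many intervals on which $\psi/\sigma$ is monotone.

**Condition 2.** [On the growth rates] We have $t\ge1$ and $0<\epsilon\le\epsilon_0$, where $\epsilon_0$ is a small absolute constant. Each of $s$, $K$, $\log p$, $t$ and $1/\epsilon$ is at most $n^{o(1)}$.

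Condition 2 allows $p$ to be any power of $n$, and $\alpha$ to be as small as any power of $1/p$.

**Theorem 1.** *Suppose that Conditions 1–2 hold and $n$ is large. Consider a location model and a covariate $j$ such that $\big||\mu_j(\tau)|-t\big|\le1/2$ on an interval $\mathcal I\subset[1/4,3/4]$. In this model, every $(t,\epsilon)$-efficient procedure satisfies*
$$1+N_j\ge c\,|\mathcal I|\,R. \tag{3.1}$$

With $\kappa=K\epsilon^2\Lambda$, the rate has three regimes:
$$R=\begin{cases}\sqrt K,&\kappa\le e^{1-\Lambda},\\ \sqrt{K\log(e/\kappa)/\Lambda},&e^{1-\Lambda}\le\kappa\le1,\\ 1/(\epsilon\Lambda),&\kappa\ge1.\end{cases}$$
If $t\epsilon$ is bounded below, $R$ has order $\min(\sqrt K,1/\epsilon)$.

The true support in Theorem 1 is the same at all levels, so every change counted by $N_j$ is spurious. The changes are forced because (2.1) must also hold in nearby heterogeneous models. The bound holds at each location model described, and it continues to hold if (2.1) is required over any class larger than $\mathcal P$.

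## 4. Implementation

The procedures use $s$ and the values $\psi_k$.

**Step 1. Obtain level-wise statistics.** Minimize $Q_k(b)+n^{-0.46}\|b\|_1$, and let $\tilde\beta^{(k)}$ keep the $s$ entries of the minimizer that are largest in absolute value. Put
$$Z_{jk}=\sqrt n\,\psi_k\tilde\beta_j^{(k)}+S_{jk}(\tilde\beta^{(k)}),\qquad X_{jk}=Z_{jk}/\sigma_k .$$
This is a debiased statistic of the kind used by Zhao, Kolar and Liu (2014) and Bradic and Kolar (2017). Then apply Step 2a or Step 2b to each covariate.

**Step 2a. Hysteresis rule.** Find the maximal runs of consecutive levels with $|X_{jk}|>t+\epsilon/4$. Select $j$ on exactly those runs that contain a level with $|X_{jk}|>t+3\epsilon/4$.

The second rule needs the following functions. Write $\mathrm{bias}(g)=\sup_u|\mathbb Eg(u+\xi)-u|$.

**Proposition 1.** *For all integers $L,m\ge1$ there are functions $g_m^\pm:\mathbb R\to\mathbb R$ with*
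$$\begin{aligned}\mathrm{bias}(g_m^-)&\le C2^{-m}/\sqrt L,&\qquad \mathbb E|g_m^-(\xi)|&\le C\sqrt{\min(m,L)/L},\\ \mathrm{bias}(g_m^+)&\le Cm/\sqrt L,&\mathbb E|g_m^+(\xi)|&\le C2^{-m}/\sqrt L.\end{aligned}$$
*For $m\ge L$, $g_m^-$ is the identity and $g_m^+$ is soft thresholding at $2\sqrt m$. For $m<L$, the function $v-g_m^\pm(v)$ and its derivative are bounded by $\exp(e^{C_0L})$, where $C_0$ is an absolute constant.*

**Step 2b. Multiscale rule.** Let $C_2$ and $C_3$ be large absolute constants. This rule is defined when $L=\lfloor\Lambda/C_2\rfloor\ge2$. For $0\le l<J$, divide $[1/4,3/4]$ into $2^l$ equal intervals. Let $\Delta_{li}$ be the symmetric tent function of height $2^{-(l+3)/2}$ on the $i$th of them. Expand the linear interpolant of $(Z_{jk})_k$ as
$$Z(\tau)=Z^{\rm lin}(\tau)+\sum_{l,i}V_{li}\Delta_{li}(\tau),$$
where $Z^{\rm lin}$ is linear. Let $l_0$ be the least integer with $2^{l_0}\ge C_3/(L\epsilon^2)$. Put $g_l=g^-_{l_0-l}$ for $l<l_0$, put $g_l=g^+_{l-l_0+1}$ for $l\ge l_0$, and let
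$$\hat Z(\tau)=Z^{\rm lin}(\tau)+\sum_{l,i}g_l(V_{li})\Delta_{li}(\tau). \tag{4.1}$$
Select $j$ at level $k$ if $|\hat Z(\tau_k)|/\sigma_k>t+\epsilon/2$.

## 5. Theoretical Properties (continued)

**Theorem 2.** *Suppose that Conditions 1–2 hold and $n$ is large. Both rules are $(t,\epsilon)$-efficient. In every location model and for every $j$, the hysteresis rule satisfies*
$$N_j\le C\{1+\Omega_j\min(\sqrt K,1/\epsilon)\}.$$
*The procedure that uses the multiscale rule if $\Lambda\ge2C_2$, and the hysteresis rule otherwise, satisfies*
$$N_j\le C(1+\Omega_jR).$$

Like $|\mathcal I|$ in Theorem 1, $\Omega_j$ measures the range of levels at which the covariate is borderline. Let $N^*$ be the infimum, over $(t,\epsilon)$-efficient procedures, of the supremum of $N_j$ over location models and covariates.

**Corollary 1.** *Suppose that Conditions 1–2 hold and $n$ is large.*

*(a) If $\psi/\sigma$ is constant on $[1/4,3/4]$, then $1+N^*\asymp1+R$. The same holds for every $f_0$ if $t$ is bounded, with constants depending on the bound.*

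*(b) If $f_0$ is normal, then $1+N^*\asymp1+R/\sqrt t$.*

Constancy of $\psi/\sigma$ means that all levels are equally informative. It holds for a symmetric density equal to $(\cos y)/2$ on $[-1,1]$.

**Remark 1.** Suppose that a procedure only deletes selections from the level-wise rule $|X_{jk}|>t$, as hysteresis does. Then (3.1) holds with $\min(\sqrt K,1/\epsilon)$ in place of $R$; see Section S2. In the setting of Corollary 1(a), with $K\ge\epsilon^{-2}$ and $t\epsilon\to0$, every such procedure therefore loses a factor of order $\Lambda$. The constants in Step 2b are very large, so that rule serves to identify the exact rate. Step 2a is the practical choice.

## 6. The Dantzig-Type Estimator

With unit weights on the slopes and an unpenalized intercept, the estimator of Park, He and Zhou (2017) solves
$$\min\ \sum_{k=0}^K\sum_{j=1}^p|b_j^{(k)}|+\lambda\sum_{k=1}^K\sum_{j=1}^p\frac{|b_j^{(k)}-b_j^{(k-1)}|}{\tau_k-\tau_{k-1}}\quad\text{subject to } Q_k(b^{(k)})\le r_k\ \text{ for all }k. \tag{6.1}$$
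For unit weights, their Condition 2 requires $\lambda\le0.4/(2K)$. Their Theorem 1 covers the radii $r_k=Q_k(\beta(\tau_k))+\eta$, and gives the usual estimation rate for $0\le\eta\le Cs\log p/n$. Let $\hat T^{(k)}$ index the non-zero slopes of any solution.

**Theorem 3.** *Let $0\le\lambda<1/(4K)$.*

*(a) For any data and radii for which (6.1) is feasible, $\hat T^{(k)}$ is empty if and only if some intercept-only vector satisfies the $k$th constraint.*

*(b) Suppose that Conditions 1–2 hold and $f_0=1$ on $[F_0^{-1}(1/8),F_0^{-1}(7/8)]$. Let $r_k=Q_k(\beta(\tau_k))+\eta$ with $0\le n\eta\le n^{o(1)}$. In the location model whose only non-zero slope is $\gamma_1=(2\eta+1/n)^{1/2}$, for large $n$,*
$$\mathbb E\sum_{k=1}^K|\hat T^{(k)}\triangle\hat T^{(k-1)}|\ge c\sqrt K .$$

By part (a), fusion in the permitted range has no influence on whether a level selects anything. For comparison, take the hysteresis rule with fixed $\epsilon$ and $\alpha=1/(pK)$ in the model of part (b). Its expected total set difference is bounded: covariate 1 contributes at most $C/\epsilon$, and the others contribute at most $2pK\alpha$. Part (b) does not cover the cross-validated radii used in the simulations of Park, He and Zhou (2017).

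## 7. Conclusion

Without beta-min conditions, stability across quantile levels costs power. Theorems 1 and 2 give the exact order of this cost in the cases of Corollary 1. Our upper bounds use a random orthonormal design and nearly homoscedastic errors with known density. Matching bounds for correlated or fixed designs, and under strong heteroscedasticity, remain open.

## Supplementary Materials

Throughout, $n$ is large. An event is *negligible* if its probability is at most $\exp(-n^c)$ for a fixed $c>0$, uniformly over the distributions and indices considered. A union of $\exp(n^{o(1)})$ such events is negligible.

### S1. Gaussian approximation

Let $U_i$ be the conditional distribution function of $y_i$ given $x_i$, evaluated at $y_i$. The $U_i$ are uniform and independent of the design. Put
$$S_{jk}=S_{jk}(\beta(\tau_k))=n^{-1/2}\sum_ix_{ij}(\tau_k-1\{U_i\le\tau_k\}).$$

**Lemma 1.** *Under any distribution in $\mathcal P$, the following hold outside a negligible event.*

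*(a) For all $j,k$ and all $s$-sparse $b$ with $\|b-\beta(\tau_k)\|_1\le n^{-0.45}$,*
$$|S_{jk}(b)-S_{jk}+\sqrt n\,\psi_k(b_j-\beta_j(\tau_k))|\le n^{-1/6}.$$

*(b) For all $k$, $\|\tilde\beta^{(k)}-\beta(\tau_k)\|_1\le n^{-0.45}$.*

*(c) For a given $j\ge1$, and independent Brownian bridges $B_0,B_j$ on an enlarged space, $|S_{0k}-B_0(\tau_k)|+|S_{jk}-B_j(\tau_k)|\le n^{-1/6}$ for all $k$.*

*Proof.* (a) We have $\mathbb Exx^T=I$ and $|x^T(b-\beta(\tau_k))|\le n^{-0.45}$. By the definition of $\mathcal P$, the expression inside the absolute value has mean $O(n^{-0.2})$ and variance $O(n^{-0.45})$. Bernstein's inequality makes a deviation of $n^{-0.2}$ negligible. Apply this on a $1/n$-net in $\ell_1$, which has $\exp(n^{o(1)})$ points. Moving from a net point $b'$ by at most $1/n$ changes $S_{jk}(\cdot)$ by at most $n^{-1/2}\#\{i:|y_i-x_i^Tb'|\le1/n\}$. This count is binomial with bounded mean, so it is at most $n^{1/4}$ outside a negligible event.

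(b) Let $r=n^{-0.45}/2$ and $\lambda_0=n^{-0.46}$. On $\|\delta\|_1\le r$, the increment $Q_k(\beta(\tau_k)+\delta)-Q_k(\beta(\tau_k))$ has mean at least $c\|\delta\|_2^2$. By symmetrization and contraction, its largest deviation from the mean has expectation at most $Cr\sqrt{\log(2p+2)/n}$. By the bounded differences inequality, that deviation is at most $r\lambda_0/2$ outside a negligible event. On $\|\delta\|_1=r$, the penalized objective then increases by at least
$$c\|\delta\|_2^2+\lambda_0(r/2-2\sqrt s\|\delta\|_2)\ge\lambda_0r/2-Cs\lambda_0^2>0.$$
By convexity, the minimizer is within $r$ of $\beta(\tau_k)$. Truncation at most doubles the $\ell_1$ error.

(c) Komlós, Major and Tusnády (1975) couple the uniform empirical process of $m$ observations with a bridge so that their uniform distance exceeds $m^{-1/2}(C\log m+z)$ with probability at most $Ce^{-cz}$. Given the design, apply this independently to the groups $x_{ij}=1$ and $x_{ij}=-1$, obtaining $B_+$ and $B_-$. Outside a negligible event, both group proportions are within $n^{-1/3}$ of $1/2$ and $\|B_\pm\|_\infty\le n^{1/20}$. Take $B_0=-(B_++B_-)/\sqrt2$ and $B_j=(B_--B_+)/\sqrt2$. ∎

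In particular, outside a negligible event,
$$Z_{jk}=\sigma_k\mu_j(\tau_k)+B_j(\tau_k)+O(n^{-1/6})\quad\text{for all }k. \tag{S.1}$$
In the *Gaussian experiment* we observe $Z_k=h_k+B(\tau_k)$ for $k=0,\dots,K$, where $B$ is a Brownian bridge and $h\in\mathbb R^{K+1}$. Put $X_k=Z_k/\sigma_k$ and $I_k^*=1\{|X_k|>t\}$.

### S2. Proof of Theorem 1

Fix the location model $P$, the covariate $j$ and an efficient procedure. Let $h_k^0=\sigma_k\mu_j(\tau_k)$, so that $\|h^0\|_\infty\le Ct$. We take $\gamma_j>0$; the other sign is symmetric.

**Lemma 2.** *There is a randomized rule $(I_k)\in\{0,1\}^{K+1}$ in the Gaussian experiment whose law at $h^0$ is that of $(1\{j\in\hat T^{(k)}\})_k$ under $P$. For any sequence $H=n^{o(1)}$, it satisfies, for all $\|h\|_\infty\le H$,*
$$\mathbb E_hI_k\le\alpha(1+\epsilon)\ \text{ if }h_k=0,\qquad\mathbb E_hI_k\ge\Pi(h_k/\sigma_k)-2\epsilon .$$

*Proof.* Under $P$, take $B=B_j$ from Lemma 1 and $Z_k=h_k^0+B(\tau_k)$. Draw $(I_k)$ from the conditional law of the selection indicators given $Z$.

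We construct a member of $\mathcal P$ for each $h$. Put $a=h-h^0$, and choose $w_k=a_k+O(n^{-1/2+o(1)})$ to solve
$$F_0^{-1}(\tau_k+w_k/\sqrt n)-F_0^{-1}(\tau_k-w_k/\sqrt n)=2a_k/(\sqrt n\,\psi_k).$$
Let $\bar a$ be piecewise linear through $(0,0)$, the points $(\tau_k,a_k)$, and $(1,0)$. Let $w$ be a $C^2$ function through $(0,0)$, the points $(\tau_k,w_k)$, and $(1,0)$. Take it constant within $n^{-1/3}$ of each knot and linear beyond distance $2n^{-1/3}$ from the knots, with
$$\|w'\|_\infty\le n^{o(1)},\qquad\|w''\|_\infty\le n^{1/3+o(1)},\qquad\|w'-\bar a'\|_2^2\le n^{-1/3+o(1)}.$$
Let $P^h$ have conditional distribution function $u-x_jw(u)/\sqrt n$, where $u=F_0(y-x^T\gamma)$. Its $\tau_k$-quantile is $x^T\gamma+F_0^{-1}(\tau_k+x_jw_k/\sqrt n)$. Since $x_j$ is binary, this is linear in $x$, with $j$th slope exactly $h_k/(\sqrt n\psi_k)$. The bounds on $w$ give $P^h\in\mathcal P$.

The likelihood ratio of $P^h$ to $P$ is $\mathcal L_n=\prod_i\{1-x_{ij}w'(U_i)/\sqrt n\}$. That of $h$ to $h^0$ is $\mathcal L=\exp(\int\bar a'\,dB-\|\bar a'\|_2^2/2)$, a function of $Z$. The sum $-n^{-1/2}\sum_ix_{ij}\bar a'(U_i)$ is the same linear combination of the $S_{jk}$ as $\int\bar a'\,dB$ is of the $B(\tau_k)$. A second-order expansion of the logarithm, Bernstein's inequality and Lemma 1(c) therefore give $|\log(\mathcal L_n/\mathcal L)|\le Cn^{-1/7}$ outside a negligible event.

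Both ratios have second moment $\exp(n^{o(1)})$. Using Cauchy–Schwarz on the exceptional event,
$$\mathbb E_hI_k=\mathbb E_P[\mathcal L\,1\{j\in\hat T^{(k)}\}]=\{1+O(n^{-1/7})\}P^h(j\in\hat T^{(k)})+O(e^{-n^c}).$$
Now apply (2.1), noting that $\alpha\ge e^{-Ct^2}$. ∎

**Lemma 3.** *Let $A=e^4+(t\epsilon)^{-1/2}$. For any sequence $H=n^{o(1)}$ and all $\|h\|_\infty\le H$,*
$$|\mathbb E_h(I_k-I_k^*)|\le4\epsilon,\qquad\mathbb E_h|I_k-I_k^*|\le C\epsilon A .$$

*Proof.* Move $h$ along the vector $\mathrm{Cov}(Z,X_k)$, and index the resulting laws by the mean $u$ of $X=X_k$. The density of the law at $u$ with respect to the law at $0$ is $e^{uX-u^2/2}$. All parameters used below have norm at most $C(H+t)$, so Lemma 2 applies.

Let $\ell_u(x)=e^{-u^2/2}\cosh(ux)$. The Neyman–Pearson identity is
$$\mathbb E_0\big[|I_k-I_k^*|\,|\ell_u(X)-\ell_u(t)|\big]=\Pi(u)-\frac{\mathbb E_uI_k+\mathbb E_{-u}I_k}2+\ell_u(t)(\mathbb E_0I_k-\alpha). \tag{S.2}$$
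Since $\alpha\ell_u(t)\le\Pi(u)\le1$, the last term is at most $\epsilon$. Hence (S.2) is at most $3\epsilon$, and $\mathbb E_uI_k+\mathbb E_{-u}I_k\le2\Pi(u)+2\epsilon$. The first claim follows from the power bounds at $u$ and $-u$.

Next let $v=\max(|u|,t)$. The derivative of $\log\cosh(vx)$ is at least $ct$ for $x\ge t/2$. Therefore
$$|\ell_v(x)-\ell_v(t)|\ge c\min\{1,t\,\big||x|-t\big|\}\,\ell_v(\max(|x|,t)).$$
Also $2\ell_v(\max(|x|,t))\ge e^{ux-u^2/2}$. Applying (S.2) at $v$ gives
$$\mathbb E_u\big[|I_k-I_k^*|\min\{1,t\,\big||X|-t\big|\}\big]\le C\epsilon.$$
Split according to whether $\big||X|-t\big|\le\sqrt{\epsilon/t}$. This gives $\mathbb E_u|I_k-I_k^*|\le C(\epsilon+\sqrt{\epsilon/t})$. ∎

The next lemma is a Phragmén–Lindelöf estimate. It is the source of the iterated logarithm.

**Lemma 4.** *Let $A\ge e^4$ and $0<\delta\le\nu\le1/2$. Let $F$ be entire. Suppose that, for real $u,v$ with $u^2+v^2\le\log A$,*
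$$|F(u)|\le\delta e^{u^2/2},\qquad|F(iv)|\le\nu+|v|,\qquad|F(u+iv)|\le\delta Ae^{u^2/2}.$$
*Then $|F(i\nu)|\le C\delta^{1/3}\nu^{2/3}\exp(C\nu^2\log\log A)$.*

*Proof.* Put $r=\log A$. On the quarter disc $|z|^2\le r$ in the first quadrant, let $f(z)=F(z)/\{2(\nu+z)\}$. Then $\log|f|\le|z|^2/2$ on the two radii, and $\log|f|\le3r/2$ on the arc. Map this region to a half disc by $w=z^2$.

Let $\mathcal H$ be the Poisson integral of $3\min(|x|,r)$ on the upper half plane. From any point of the semicircle $|w|=r$, the set $\{|x|\ge r\}$ has harmonic measure $1/2$. Thus $\mathcal H\ge3r/2$ on the semicircle, and the maximum principle gives $\log|f|\le\mathcal H$ on the half disc. For $|w|\le4\nu^2$ and a standard Cauchy variable $\mathcal C$,
$$\mathcal H(w)\le3+3\,\mathbb E\min(4\nu^2|\mathcal C|,r)\le C+C\nu^2\log r .$$
The other quadrants follow by reflection. Hence $|F|\le C\nu\exp(C\nu^2\log r)$ on $|z|\le2\nu$.

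On the real diameter of this disc, $|F|\le2\delta$. In the upper half disc, the diameter has harmonic measure $1-(4/\pi)\arctan(1/2)>1/3$ from $i\nu$. Subharmonicity of $\log|F|$ finishes the proof. ∎

**Lemma 5.** *There are absolute constants $\nu_1,c_1,C_1>0$ with the following property. Let $\tau_k<\tau_{k'}$ lie in $\mathcal I$, and let $\omega^2=\mathrm{Var}(X_{k'}-X_k)$. If $0<\nu\le\nu_1$ and $\epsilon\le c_1\omega\nu e^{-C_1\Lambda\nu^2}$, then*
$$q:=\mathbb P_{h^0}(I_k\ne I_{k'})\ge\omega\nu/10 .$$

*Proof.* Let $\mu,\mu'$ be the means of $X_k,X_{k'}$ at $h^0$, and let $V=(X_{k'}-X_k-\mu'+\mu)/\omega$. Tilting by $e^{uV-u^2/2}$ moves $h^0$ by $u\,\mathrm{Cov}(Z,V)$. It changes the two means to $\mu-\omega u/2$ and $\mu'+\omega u/2$.

Define $G(z)=\mathbb E_{h^0}[(I_{k'}-I_k)e^{zV}]$, and define $G^*$ in the same way from $I^*$. Then $|G(iv)|\le q$. By analytic continuation,
$$G^*(z)=e^{z^2/2}\{\Pi(\mu'+\omega z/2)-\Pi(\mu-\omega z/2)\}.$$
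By Lemma 3, $F=(G-G^*)/\omega$ satisfies the first and third hypotheses of Lemma 4 with $\delta=C\epsilon/\omega$. We have $\delta\le\nu$ if $c_1$ is small.

Since $\Pi'(z)=\varphi(z-t)-\varphi(z+t)$, we have $|\Pi'(z)|\le e^{(\mathrm{Im}\,z)^2/2}$. As $\omega\le2$,
$$|G^*(iv)|\le|G^*(0)|+\omega|v|\le q+8\epsilon+\omega|v|.$$
Moreover, $\Pi'(\mu)$ and $\Pi'(\mu')$ are at least $\varphi(1/2)-\varphi(3/2)>0.22$, and $\Pi''$ is bounded on $|\mathrm{Im}\,z|\le1$. Thus $\mathrm{Im}\,G^*(i\nu)\ge\omega\nu/5$ if $\nu_1$ is small.

Suppose that $q<\omega\nu/10$. Then $|F(iv)|\le\nu+|v|$ and $|F(i\nu)|\ge\nu/10$. Since $\log\log A\le C\Lambda$, Lemma 4 gives $\epsilon\ge c\,\omega\nu e^{-C\Lambda\nu^2}$. This contradicts the hypothesis for suitable $c_1$ and $C_1$. ∎

*Proof of Theorem 1.* Let $\kappa_0<1$ be a small absolute constant. Let $K'\le K$ be the largest power of two with $\kappa':=K'\epsilon^2\Lambda\le\kappa_0$. It exists because $\epsilon\le\epsilon_0$, and $cK_*\le K'\le K_*$. Consider the subgrid with $K'$ equal cells. For the two ends of a cell, $\omega^2\asymp1/K'$. Take
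$$\nu^2=c_2\min\{1,\Lambda^{-1}\log(e/\kappa')\},\qquad c_2=\min\{\nu_1^2,1/(4C_1)\}.$$
Then $\epsilon^2/\omega^2\le C\kappa'/\Lambda$, while $\nu^2e^{-2C_1\Lambda\nu^2}\ge(c_2/\Lambda)\sqrt{\kappa'/e}$. If $\kappa_0$ is small enough, Lemma 5 applies to every cell inside $\mathcal I$.

There are at least $2|\mathcal I|K'-2$ such cells. Different decisions at the ends of a cell imply a change within it. If $|\mathcal I|K'\ge2$, we obtain $N_j\ge c|\mathcal I|\sqrt{K'}\,\nu\ge c|\mathcal I|R$. Otherwise $|\mathcal I|R\le C$, and (3.1) is trivial. ∎

*Proof of Remark 1.* For a procedure that only deletes, (S.1) and the change of measure in Lemma 2 give $\mathbb E_h(I_k-I_k^*)_+\le Cn^{-1/6}\le\epsilon$. With the first bound of Lemma 3, this gives $\mathbb E_h|I_k-I_k^*|\le6\epsilon$. The argument above then runs with $A=e^4$ and with $\Lambda$ replaced by 1. ∎

### S3. Proof of Proposition 1

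For $m\ge L$, soft thresholding has bias at most $2\sqrt m\le2m/\sqrt L$ and satisfies $\mathbb E|g_m^+(\xi)|\le e^{-2m}$. The claims follow in this case, so let $m<L$.

*A step function.* Let $u_0,\dots,u_m$ be independent and uniform on $[0,1]$. For the sign corresponding to $g_m^\pm$, put
$$\Theta=\pm(mu_0+u_1+\dots+u_m)/L,\qquad\chi(w)=\mathbb P(\Theta>w),\qquad T(w)=e^{w/4}\chi(w).$$
Then $|\Theta|\le2m/L$ and $|\chi'|\le L/m$. The Fourier transform of $T$ is $\hat T(\omega)=\mathbb Ee^{\zeta\Theta}/\zeta$, where $\zeta=1/4-i\omega$.

*Removing high frequencies.* Let $\omega$ be real with $|\omega|\ge100L$. On the complex disc of radius $L$ about $\omega$, we have $|\mathrm{Re}\,\zeta|\le5L/4$ and $|\zeta|\ge0.99|\omega|$. Each of $u_1,\dots,u_m$ contributes a factor of modulus at most $5L/|\omega|$ to $\mathbb Ee^{\zeta\Theta}$, and $u_0$ contributes at most $5^mL/|\omega|$. By Cauchy's estimates,
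$$|\hat T^{(a)}(\omega)|\le C4^{-m}L^{2-a}|\omega|^{-3}\qquad(a=0,1,2).$$
Fix a smooth even cutoff $\vartheta$ equal to 1 on $[-100,100]$ and supported on $[-200,200]$. Let $T_1$ have Fourier transform $\hat T(\omega)\vartheta(\omega/L)$. Fourier inversion and two integrations by parts give
$$|T-T_1|(w)+L^{-1}|T'-T_1'|(w)\le C4^{-m}(1+L|w|)^{-2}. \tag{S.3}$$

*Polynomial approximation.* For $|r|<1$, write
$$\exp\{iw\,\mathrm{artanh}(r)/(2\pi)\}=\sum_{a\ge0}M_a(w)r^a,$$
where $M_a$ is a polynomial of degree at most $a$. On the unit disc, $|\mathrm{Im}\,\mathrm{artanh}|\le\pi/4$, and $|\mathrm{artanh}|$ has bounded means over circles centered at 0. Cauchy's formula gives $|M_a(w)|+|M_a'(w)|\le Ce^{|w|/8}$ for real $w$.

Taking $r=\tanh(2\pi\omega)$ expands $e^{i\omega w}$, and $1-|r|\ge e^{-CL}$ for $|\omega|\le200L$. Insert this expansion in the inversion formula for $T_1$, use $|\hat T|\le C$, and truncate at degree $d_0=\lceil e^{C'L}\rceil$ with $C'$ large. The real part of the result is a polynomial $P(w)=\sum_{a\le d_0}p_aw^a$ with
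$$|T_1-P|(w)+|T_1'-P'|(w)\le e^{-5L}e^{|w|/8}. \tag{S.4}$$

*The estimator.* Let $H_a(v)=(-1)^ae^{v^2}(d/dv)^ae^{-v^2}$ be the Hermite polynomials. Put
$$d(v)=\sqrt2\sum_ap_aH_{2a+1}(v)e^{-v^2/2},\qquad g(v)=v-d(v).$$
Integration by parts gives, for complex $z$,
$$\int e^{zv}d(v)\varphi(v)\,dv=ze^{z^2/4}P(z^2). \tag{S.5}$$
The polynomial $P$ is bounded by $C$ on $[-1,1]$. Bernstein's growth inequality bounds it by $C3^{d_0}$ on the unit disc, so $|p_a|\le C3^{d_0}$. We also have $|H_a(v)|e^{-v^2/2}\le\sqrt{2^aa!}$ (Indritz (1961)) and
$$(H_ae^{-v^2/2})'=(aH_{a-1}-H_{a+1}/2)e^{-v^2/2}.$$
Hence $\|d\|_\infty+\|d'\|_\infty\le\exp(e^{C_0L})$.

*Bias.* By (S.3)–(S.5),
$$|\mathbb Ed(u+\xi)|=|u|e^{-u^2/4}|P(u^2)|\le|u|\chi(u^2)+C4^{-m}/\sqrt L .$$
The first term vanishes for the minus sign. It is at most $\sqrt{2m/L}$ for the plus sign.

*Absolute error at zero.* By (S.5),
$$\int e^{iuv}g(v)\varphi(v)\,dv=iue^{-u^2/2}\{1-\chi(-u^2)\}+iue^{-u^2/4}(T-P)(-u^2).$$
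Apply the Carlson–Beurling inequality $\|f\|_1\le C\|\hat f\|_2^{1/2}\|\hat f'\|_2^{1/2}$ to each term.

The first term vanishes for the plus sign. For the minus sign, it is supported on $|u|\le\sqrt{2m/L}$, is bounded by $|u|$, and has derivative bounded by $C$. It therefore contributes at most $C\sqrt{m/L}$.

By (S.3) and (S.4), the second term has $L^2$ norm at most $C4^{-m}L^{-3/4}$, and its derivative has $L^2$ norm at most $C4^{-m}L^{-1/4}$. It contributes at most $C4^{-m}/\sqrt L$. ∎

### S4. Proof of Theorem 2

For $b\ge0$ we have
$$\mathbb P(|\xi|>t+b)\le\alpha e^{-tb},\qquad\mathbb P(|u+\xi|>t+b)\ge\Pi(u)-0.8b. \tag{S.6}$$
Hysteresis selects whenever $|X_{jk}|>t+3\epsilon/4$, and only if $|X_{jk}|>t+\epsilon/4$. It is therefore efficient, by (S.1) and (S.6).

*Bounds for the transform.* Work in the Gaussian experiment. By Lévy's construction of the bridge, $V_{li}=v_{li}+\xi_{li}$, where the $v_{li}$ are the coefficients of $h$. The $\xi_{li}$ are independent standard normal variables, independent of $B(1/4)$ and $B(3/4)$.

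Let $D=Z-\hat Z$. It involves only the scales $l>l_1:=l_0-L$. At most one tent per scale is non-zero at a given $\tau$, so Proposition 1 gives
$$|\mathbb E_hD(\tau)|\le C\frac{2^{-l_0/2}}{\sqrt L}\sum_{m\ge1}(1+m)2^{-m/2}\le\frac{C\epsilon}{\sqrt{C_3}}. \tag{S.7}$$
Choose $C_3$ large, and then $C_2$ large. For $L\ge2$, the product $t\epsilon$ is then smaller than any required absolute constant. With $M=(t\epsilon)^{-1/10}$, we also have
$$1+\exp(e^{C_0L})\le M,\qquad2^{-l_1/2}\le\epsilon M,\qquad\|D\|_\infty\le\epsilon M. \tag{S.8}$$

*Efficiency of the multiscale rule.* Fix a level and a threshold $a\in[t+\epsilon/4,t+3\epsilon/4]$. Write $X_k=\mu+\Xi+W$, where $\mu$ is the mean, $W$ is the noise from the scales $l>l_1$, and $\Xi$ is the remaining noise. Let $D'=D(\tau_k)/\sigma_k$. Then $\Xi$ is independent of $(W,D')$, $\mathrm{Var}\,W\le C\epsilon^2M^2$, and $1/2\le\mathrm{Var}\,\Xi\le1$.

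Put $\Psi(z)=\mathbb P(|\mu+\Xi+z|>a)$. The transform changes the probability of exceeding $a$ by $\mathbb E\{\Psi(W-D')-\Psi(W)\}$. Expand both terms at $0$. By (S.7) and (S.8), the change is at most
$$C|\mathbb ED'|+C\epsilon^2M^2\le\epsilon/4$$
in absolute value. By (S.6), the power is at least $\Pi(\mu)-0.85\epsilon$.

If $\mu=0$, then $\Psi'(0)=0$ and $|\Psi''(z)|\le Ct^2\alpha e^{Ct|z|}$. The change is then at most $C\alpha(t\epsilon M)^2=C\alpha(t\epsilon)^{9/5}$. By (S.6), the size is at most $\alpha(1-t\epsilon/10)$.

The map $Z\mapsto\hat Z$ is Lipschitz in the supremum norm, with constant $C(1+JM)=n^{o(1)}$. By (S.1), the actual and Gaussian versions of $\hat Z$ differ by at most $n^{-1/7}$ outside a negligible event. Using $a=t+\epsilon/4$ for size and $a=t+3\epsilon/4$ for power proves (2.1).

*Changes made by the multiscale rule.* In a location model, $h_k=\theta\psi_k$ with $\theta=\sqrt n\gamma_j$. At the grid points, $\hat Z=h+\zeta+Y$, where $\zeta=\{B(1/4)+B(3/4)\}/2$ and
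$$Y(\tau)=(2\tau-1)\{B(3/4)-B(1/4)\}+\sum_{l,i}\{g_l(v_{li}+\xi_{li})-v_{li}\}\Delta_{li}(\tau).$$
The variable $\zeta$ is $N(0,1/8)$ and independent of $Y$. In particular, $\hat Z(\tau_k)$ has a bounded density. The expected numbers of changes for the actual and Gaussian rules thus differ by $O(K^2n^{-1/7})=o(1)$.

Fix a sign, and put $a(\tau)=\pm(t+\epsilon/2)-\mu_j(\tau)$ and $b=\sigma a-Y$. A crossing of this boundary in a cell requires $\zeta$ to lie between the values of $b$ at the ends of the cell. The density of $\zeta$ at $b$ is at most $C(1+Y^2)/(1+a^2)$. So the expected number of crossings is at most
$$C\int_{1/4}^{3/4}\frac{\mathbb E[(|a|+|a'|+|Y'|)(1+Y^2)]}{1+a^2}\,d\tau. \tag{S.9}$$

Let $\xi_l$ be the noise coefficient at scale $l$ whose interval contains $\tau$. Since $\psi$ is $C^2$, we have $|v_{li}|\le C|\theta|2^{-3l/2}$. Also $|\theta|\le C(|a(\tau)|+t)$. The means $v_{li}$ cancel for $l\le l_1$. By (S.8), their total contribution to $|Y'|$ is at most $C|\theta|\epsilon^2M^3\le C(1+|a|)$. Hence
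$$|Y'|\le C\Big(1+|a|+|B(3/4)-B(1/4)|+\sum_{l<J}2^{l/2}|g_l(\xi_l)|\Big).$$

The variable $Y(\tau)$ is within $\|D\|_\infty\le1$ of the interpolated bridge minus $\zeta$. Separating the term in $\xi_l$ from the independent remainder gives
$$\mathbb E[|g_l(\xi_l)|(1+Y^2)]\le C\,\mathbb E|g_l(\xi)|+C2^{-l}\,\mathbb E[\xi^2|g_l(\xi)|].$$
After multiplication by $2^{l/2}$, the last terms sum to at most $C(1+\epsilon M^2)\le C$. By Condition 1, $a$ has a bounded number of monotone pieces, so $\int|a'|/(1+a^2)\le C$. Therefore (S.9) is at most
$$C(1+\Omega_j\Sigma),\qquad\Sigma=\sum_{l<J}2^{l/2}\,\mathbb E|g_l(\xi)|.$$
By Proposition 1,
$$\Sigma\le\begin{cases}C2^{l_0/2}/\sqrt L\le C/(\epsilon L),&J\ge l_0,\\ C\sqrt{K\min(l_0-J,L)/L},&J<l_0.\end{cases} \tag{S.10}$$
Since $L\asymp\Lambda$ and $2^{l_0}\asymp1/(\epsilon^2\Lambda)$, both bounds are at most $CR$.

*Changes made by hysteresis.* Apply the transform (4.1) with $L=1$ to the noise $B_j$ alone, and call the result $\hat B$. Only the identity and soft thresholding occur. Thus $|\hat B(\tau_k)-B_j(\tau_k)|/\sigma_k\le C2^{-l_0/2}\le\epsilon/5$ when $C_3$ is large.

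Consider the indicator of $|\mu_j(\tau_k)+\hat B(\tau_k)/\sigma_k|>t+\epsilon/2$. Outside a negligible event, it equals 1 somewhere in each retained run, and 0 at any level adjacent to the run. So it changes at least as often as the hysteresis rule. The calculation (S.9)–(S.10) applies to it with $v_{li}=0$, $|g_l(v)|\le|v|$ and $L=1$. It gives $\Sigma\le C\min(\sqrt K,1/\epsilon)$. This is at most $CR$ when $\Lambda<2C_2$. ∎

### S5. Proof of Corollary 1

For the lower bounds, choose $\gamma_j$ so that $\mu_j(1/2)=t$. In case (a), Theorem 1 applies with $|\mathcal I|\ge c$. The upper bound follows from $\Omega_j\le1/2$.

In case (b) we may take unit variance. Let $u=\tau-1/2\in[0,1/4]$ and $z=F_0^{-1}(\tau)$. The logarithmic derivative of $\psi/\sigma$ is $-z/\varphi(z)+u/\sigma^2$, which lies between $-Cu$ and $-(2\pi-16/3)u$. So $\psi/\sigma$ is a decreasing function of $u^2$ whose derivative is bounded and bounded away from zero. Theorem 1 therefore applies with $|\mathcal I|\ge c/\sqrt t$.

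For the upper bound, $\Omega_j\le C/t^2$ if $\sqrt n|\gamma_j|\le ct$. Otherwise, substituting $w=u^2$ gives, for some $w_0$,
$$\Omega_j\le C\int_0^{1/16}\frac{w^{-1/2}\,dw}{1+t^2(w-w_0)^2}\le\frac C{\sqrt t}.\qquad∎$$

### S6. Proof of Theorem 3

(a) Suppose that an intercept-only vector is feasible at level $k$, and that a solution has slope vector $b\ne0$ there. Substituting the former lowers the first penalty by $\|b\|_1$. It raises the second by at most $4K\lambda\|b\|_1<\|b\|_1$, which is a contradiction. The converse is immediate.

(b) Let $\theta=\sqrt n\gamma_1=\sqrt{1+2n\eta}$. Consider vectors $u=(u_0,u_1,0,\dots,0)^T$ with $\|u\|_1\le n^{0.05}$. Since $\psi_k=1$, integrating Lemma 1(a) gives
$$n\{Q_k(\beta(\tau_k)+u/\sqrt n)-Q_k(\beta(\tau_k))\}=\frac{u_0^2+u_1^2}2-u_0S_{0k}-u_1S_{1k}+O(n^{-1/9}).$$
Intercept-only vectors correspond to $u_1=-\theta$. Outside a negligible event, $|S_{0k}|\le n^{0.01}$, so by convexity the minimum over $u_0$ is attained in this range. By Lemma 1(c), outside a negligible event,
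$$n\Big\{\min_{b_0}Q_k(b_0,0,\dots,0)-r_k\Big\}=\theta W_k+O(n^{-1/9}),\qquad W_k=B_1(\tau_k)+\frac{1-B_0(\tau_k)^2}{2\theta}.$$

Put $a=K^{-1/2}$. The event $\{|B_0(\tau_{k-1})|\le1,\ |B_0(\tau_k)-B_0(\tau_{k-1})|\le a\}$ has probability at least $c$. Given $B_0$ in this event, the probability that
$$W_{k-1}\in[-2a,-a]\quad\text{and}\quad B_1(\tau_k)-B_1(\tau_{k-1})\ge5a$$
is at least $ca$. On these events $W_{k-1}\le-a$ and $W_k\ge a$. Since $a/n^{-1/9}\to\infty$, part (a) shows that $\hat T^{(k-1)}$ is empty and $\hat T^{(k)}$ is not. Summing over $k$ gives $cKa=c\sqrt K$. ∎
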